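# A Bag Is Worth an Example: An Equivalence Theorem for Learning with Label Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learning with Label Proportions (LLP), the learner sees bags of $k$ feature vectors and only the label counts of each bag. Known sample complexity bounds concern particular algorithms, and are tight only in the worst case over learning problems. We prove an equivalence with supervised learning that holds learner by learner and distribution by distribution.

For binary labels, consider any learner that uses $M$ examples whose labels are flipped with probability $1/4$, along with $Mk$ unpaired features and labels. It can be replaced by a learner that uses $14M$ bags, for every $k$, with no increase in expected log loss or square loss on any distribution. Conversely, if the Bayes error is bounded away from zero, any learner that uses $m$ bags can be replaced by one of the first kind with $M=O(m)$, up to exponentially small terms. The equivalence also holds with clean examples and any number of classes, when conditional class probabilities are within a constant factor of the class priors. The minimax rates of the two models therefore agree, up to those small terms, for every hypothesis class. We also cover drifting distributions, and show that log loss has no fast rates in LLP without further assumptions.

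## 1 Introduction

In LLP the training examples are split into groups of size $k$, called *bags*. The feature vectors are visible, but only the fraction of each label in each bag is released. The trained model must still predict well on individual examples. This situation arises when individual labels are expensive or sensitive, as in aggregate conversion reporting for online advertising.

The central statistical question is how much aggregation costs. For a target regret $\beta$, Busa-Fekete et al. (2023) showed that order $k^2/\beta^2$ examples suffice, and Li et al. (2024) obtained $k^3/\beta$ for a debiased square loss in a realizable setting. Busa-Fekete et al. (2025), whose paper is our starting point, reduced these bounds to $k/\beta^2$ and $k/\beta$ for square loss. They also gave a problem on which $k/\beta$ is necessary, and asked about log loss, multiclass labels, and drift. Applebaum et al. (2025) and Chen et al. (2026) have since treated general losses and multiple classes.

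These results suggest that *a bag of any size is worth about one labeled example*. Yet each upper bound analyzes one algorithm through a union bound, uniform convergence, or a gradient argument, and each lower bound concerns one hard problem. They do not say whether bags can match a given neural network on the distributions where it happens to do well. Nor do they exclude noisy problems on which a bag is worth far more than an example.

We turn this rule of thumb into a theorem.

- **Bags emulate examples (Theorem 4.1).** Suppose $P(y\mid x)\ge\lambda P(y)$. Every supervised learner that uses $M$ examples can be converted into one that uses about $4M/\lambda$ bags. Its expected log loss or square loss does not increase, on any such distribution and at any test point. The number of bags depends neither on $k$ nor on the number of classes, and the distribution may drift. The condition can always be enforced by adding label noise.
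- **Examples emulate bags (Theorem 5.1).** On noisy distributions, every learner that uses $m$ bags can be converted into one that uses $O(m)$ examples and $O(mk)$ unpaired features and labels. Lower bounds therefore transfer as well, for every hypothesis class.
- **Lower bounds (Theorems 6.1 and 6.2).** The factor $1/\lambda$ is necessary. In particular, log loss can require $\Omega(1/\beta^2)$ bags even for a realizable class of two functions. Our conversion is statistical rather than computational, and any black-box conversion must call the supervised learner exponentially many times.

### 1.1 Related work

The closest works are those just cited. The estimator in Section 3 is a two-bag form of the debiasing of Busa-Fekete et al. (2023). That centering makes its variance independent of $k$ is an idea of Busa-Fekete et al. (2025), extended to general losses by Applebaum et al. (2025) and to general hidden matchings by Chen et al. (2026). Those papers debias a *loss*, in the tradition of Natarajan et al. (2013). We debias an entire *learner*, and control the variance with U-statistics (Hoeffding, 1948).

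A bag is a *broken sample*. DeGroot and Goel (1980) found that, for Gaussian pairs at zero correlation, a broken sample carries the Fisher information of one pair. Bai and Hsing (2005) and Jiao et al. (2025) studied tests of a given distribution against independence. Our converse is a nonasymptotic statement of this kind for arbitrary prediction problems. Aggregation and randomized response have also been compared through label inference attacks (Busa-Fekete et al., 2024).

Our comparison of data sources is akin to the *less noisy* order of Körner and Marton (1977). Makur and Polyanskiy (2018) characterized that order by $\chi^2$-divergences. Lemma 4.2 is a constructive counterpart, based on an integral representation of the kind used by Kosaki (1986). The truncation in Appendix C.3 borrows the interpolation method of Barvinok (2016).

## 2 Preliminaries

Let $\mathcal X$ be a measurable feature space, $\mathcal Y$ a set of $c\ge2$ classes, and $P$ a distribution of examples $z=(x,y)$. Its marginals are $P_{\mathcal X}$ and $P_{\mathcal Y}$, and we write
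$$Q=P_{\mathcal X}\otimes P_{\mathcal Y}.$$
We say that $P$ has *floor* $\lambda\in(0,1]$ if $P\ge\lambda Q$, that is, $P(y\mid x)\ge\lambda P_{\mathcal Y}(y)$. For binary labels, $\eta(x)=P(1\mid x)$, and the Bayes error is $\mathbb E\min\{\eta(x),1-\eta(x)\}$.

A bag is formed from $k$ independent examples. It reveals the multiset of their features and the count of each label. We compare three data sources.

- $\mathrm{Bag}(m)$ consists of $m$ independent bags.
- $\mathrm{Ex}(M)$ consists of $M$ independent examples from $P$ and an independent *unpaired sample* of $Mk$ draws from $Q$.
- $\mathrm{RR}(M)$, for binary labels, is $\mathrm{Ex}(M)$ after randomized response: each of the $M$ paired labels is flipped independently with probability $1/4$.

The unpaired sample accounts for the fact that bags reveal both marginals at full resolution.

A predictor $h$ maps $\mathcal X$ to distributions on $\mathcal Y$. The log loss is $\ell(h(x),y)=-\log h_y(x)$. The square loss is $\frac12\sum_{y'}(h_{y'}(x)-\mathbf 1\{y'=y\})^2$, which for binary labels is the usual $(y-h(x))^2$. The risk is $\mathcal L(h)=\mathbb E\,\ell(h(x),y)$. The regret against a class $\mathcal H$ is $\mathcal R(h)=\mathcal L(h)-\inf_{h'\in\mathcal H}\mathcal L(h')$, where the infimum is assumed finite. Learners may be randomized and improper.

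**Definition 2.1.** A source $S$ *emulates* a source $S'$ with error $\epsilon$ on a family $\mathcal P$ if the following holds for each of the two losses. For every learner $A'$ there is a learner $A$ such that
$$\mathbb E\,\ell(A(S)(x),y)\le\mathbb E\,\ell(A'(S')(x),y)+\epsilon\qquad\text{for all }P\in\mathcal P\text{ and all }(x,y).$$
When $\epsilon=0$ we say that it does so *exactly*.

The learner $A$ does not depend on $P$. Integrating over $(x,y)$ gives the same inequality for the expected regret against any class.

We write $\nu f=\int f\,d\nu$ for a signed measure $\nu$. A function of independent variables is *degenerate* if it integrates to zero in each of them. Every bounded function of independent variables has a *Hoeffding decomposition* $f=\sum_I f_I$, where $f_I$ is a degenerate function of the variables in $I$. These components are orthogonal. For a bounded $g(x,y)$ we set
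$$g^\circ(x,y)=g(x,y)-\int g(x,\cdot)\,dP_{\mathcal Y}-\int g(\cdot,y)\,dP_{\mathcal X}+Qg .$$
The map $g\mapsto g^\circ$ is an orthogonal projection in $L^2(Q)$.

## 3 Warmup: One Example from Two Bags

Take two bags and index their examples by $1,\dots,2k$. Define
$$\mu=\sum_{i,j}w_{ij}\,\delta_{(x_i,y_j)},\qquad w_{ij}=\begin{cases}\dfrac1{2k}&\text{if $i,j$ are in the same bag,}\\[2mm]-\dfrac{k-1}{2k^2}&\text{otherwise.}\end{cases}\tag{1}$$
This signed measure has total mass one. It can be computed without knowing which label belongs to which feature vector.

**Lemma 3.1.** For every bounded $g$ we have $\mathbb E[\mu g]=Pg$. If $P$ has floor $\lambda$, then
$$\operatorname{Var}(\mu g)\le\frac2\lambda\operatorname{Var}_P(g).$$

So $\mu$ behaves like the point mass at a labeled example, with variance inflated by at most $2/\lambda$. Substituting such a measure for each of a learner's $M$ inputs could inflate the variance by $(2/\lambda)^M$. The next section shows that subsampling cancels this factor completely.

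## 4 Bags Emulate Examples

Given $N\ge M$ pairs of bags, form the measures $\mu_1,\dots,\mu_N$ as in (1), and let
$$T=\binom NM^{-1}\sum_{j_1<\dots<j_M}\mu_{j_1}\otimes\dots\otimes\mu_{j_M}.\tag{2}$$
This is a signed measure on labeled datasets of size $M$. For square loss, our algorithm runs the supervised learner on each dataset, averages the predictions with the weights $T$, and projects onto the simplex. For log loss it averages suitable functions of the predictions.

**Theorem 4.1.** Let $k,M\ge1$, $\lambda\in(0,1]$, and $N=\lceil2M/\lambda\rceil$.

(a) On the distributions with floor $\lambda$, $\mathrm{Bag}(2N)$ exactly emulates $M$ labeled examples, and $\mathrm{Bag}(2N+2M)$ exactly emulates $\mathrm{Ex}(M)$.

(b) On all distributions with binary labels, $\mathrm{Bag}(14M)$ exactly emulates $\mathrm{RR}(M)$.

(c) Suppose that at each time $j\le N$ we receive two independent bags of size $k_j$ from $P_j$. On all sequences $P_1,\dots,P_N$ with floor $\lambda$, these bags exactly emulate the following source: a uniformly random set $J$ of $M$ times, with one time-stamped example from $P_j$ for each $j\in J$.

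The proof reduces emulation to an inequality between second moments. A *transfer with error $\epsilon$* is a rule that computes from $S$, possibly with independent randomness, a finitely supported signed measure $T$ on the values of $S'$. It must have total mass one and satisfy
$$\mathbb E\,(Tf)^2\le\mathbb E\,f(S')^2+\epsilon\|f\|_\infty^2\qquad\text{for all bounded }f\text{ and all }P\in\mathcal P.\tag{3}$$

**Lemma 4.2.** If there is a transfer with error $\epsilon$, then $S$ emulates $S'$ with error $4c\sqrt\epsilon$. Moreover, if $\epsilon=0$, every classifier learned from $S'$ can be replaced by one learned from $S$ that, at each $x$, predicts each class with at most $c$ times the original probability.

*Proof sketch of Theorem 4.1.* Take the Hoeffding decomposition of a function of $M$ examples. Replacing examples by the measures $\mu_j$ multiplies the second moment of a component of order $r$ by at most $(2/\lambda)^r$. The averaging in (2) multiplies it by at most $(M/N)^r$. The product is at most one for every $r$, so (3) holds with $\epsilon=0$. Full proofs are in the appendices. ∎

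Any in-expectation guarantee for these losses now carries over to bags, however it was proved. This includes adaptive and distribution-dependent guarantees. We record one consequence for log loss, and one that needs no floor.

**Corollary 4.3.**

(a) Let $\mathcal H$ be finite and $m\ge2$. There is a learner using $m$ bags whose expected log loss regret is at most $6\log|\mathcal H|/(\lambda m)$ on every distribution with floor $\lambda$.

(b) Let $P$ be any distribution with binary labels, and let $P'$ be $P$ with labels flipped with probability $1/4$. Suppose a learner using $M$ examples has expected square loss regret $\beta$ on $P'$ against $\{\frac14+\frac h2:h\in\mathcal H\}$. Then it yields a learner using $12M$ bags with expected regret at most $4\beta$ on $P$ against $\mathcal H$. The same holds for excess classification error over the Bayes classifier.

Part (a) is a fast rate that needs no realizability and no bound on the loss, and has no dependence on $c$. Applebaum et al. (2025) need order $1/\beta^2$ bags for log loss in the non-realizable case, and bounded logits for their realizable fast rate. On the other hand, their learner is proper, their bounds hold with high probability, and their slow rate needs no floor.

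## 5 Examples Emulate Bags

For $\sigma\in(0,1/2]$ we consider two families of distributions.

- $\mathcal P_1(\sigma)$: any number of classes, and $\sigma Q\le P\le Q/\sigma$.
- $\mathcal P_2(\sigma)$: binary labels, and Bayes error at least $\sigma$.

The first contains every distribution with $P(y\mid x)\ge\sigma$. The second allows labels to be deterministic on most of the feature space.

**Theorem 5.1.** There is a constant $C$, depending only on $\sigma$, such that the following hold for all $k,m\ge1$ and $M\ge Cm$.

(a) On $\mathcal P_1(\sigma)$, $\mathrm{Ex}(M)$ emulates $\mathrm{Bag}(m)$ with error $Cc\,e^{-M/C}$.

(b) On $\mathcal P_2(\sigma)$, $\mathrm{RR}(M)$ emulates $\mathrm{Bag}(m)$ with error $C(e^{-M/C}+me^{-k/C})$.

*Proof sketch.* The mean of a statistic of $m$ bags is a polynomial of degree $mk$ in $P=Q+(P-Q)$. The unpaired sample handles the dependence on $Q$. The difficulty is to handle $P-Q$ with only $O(m)$ examples.

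A bag does not change when two of its labels are swapped. Consider a perturbation of one example that preserves both marginals. A swap turns it into a degenerate perturbation of *two* examples. A symmetric function of $k$ examples is less sensitive to such a perturbation, by a factor of about $\sqrt k$. Repeating this at all orders shows that, in these directions, the derivatives of the polynomial obey bounds that do not involve $k$. For $\mathcal P_2(\sigma)$ we instead move the perturbation onto the noisy labels of the bag.

These bounds let us truncate the polynomial to degree $O(M)$ in $P-Q$, with exponentially small error. The U-statistic of the truncated polynomial is the required transfer. ∎

Fix one of the two losses, a class $\mathcal H$, and a family $\mathcal P$. Let $V(S)=\inf_A\sup_{P\in\mathcal P}\mathbb E\,\mathcal R(A(S))$ be the minimax regret of the source $S$. Theorems 4.1 and 5.1 immediately give the following.

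**Corollary 5.2.** There is an integer $C$, depending only on $\sigma$, such that for every $\mathcal H$, $k$ and $m$:

(a) if $\mathcal P\subseteq\mathcal P_1(\sigma)$, then
$$V(\mathrm{Bag}(Cm))\le V(\mathrm{Ex}(m)),\qquad V(\mathrm{Ex}(Cm))\le V(\mathrm{Bag}(m))+ce^{-m};$$

(b) if $\mathcal P\subseteq\mathcal P_2(\sigma)$, then
$$V(\mathrm{Bag}(14m))\le V(\mathrm{RR}(m)),\qquad V(\mathrm{RR}(Cm))\le V(\mathrm{Bag}(m))+e^{-m}+Cme^{-k/C}.$$

The lower bounds of Busa-Fekete et al. (2025) and Chen et al. (2026) show that aggregation costs a factor $k$ on *some* problem. Corollary 5.2 shows that it costs a factor $k$ in paired examples on *every* problem in these families.

For example, let $x$ be uniform on $[0,1]^d$, and let $\eta$ be $s$-Hölder with values in $[1/4,3/4]$. The supervised minimax rate for square loss is $M^{-2s/(2s+d)}$ (Stone, 1982). Its lower bound can be built from mean-zero bumps, which leave $Q$ fixed and make the unpaired sample useless. The LLP rate is therefore $m^{-2s/(2s+d)}$, uniformly in $k$.

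Part (b) also compares two ways of obfuscating labels. As far as utility is concerned, aggregation into large bags amounts to releasing the features, the overall label count, and a $\Theta(1/k)$ fraction of the labels through randomized response.

Some noise is necessary in Theorem 5.1. Take two points of mass $k^{-1/2}$, and let the label be $1$ on an unknown one of them and $0$ everywhere else. As $k\to\infty$, a single bag identifies that point with probability tending to one, while $\mathrm{Ex}(M)$ with $M$ fixed becomes useless.

## 6 Lower Bounds

We first show that the factor $1/\lambda$ in Theorem 4.1 cannot be improved.

**Theorem 6.1.** Let $\lambda\le1/4$ and $k(3/4)^k\le4\lambda$. There are two distributions with binary labels and floor $\lambda$ such that, for log loss regret against the Bayes predictor:

(a) some learner using $\lfloor100/\lambda\rfloor$ examples has expected regret below $\lambda/100$ on both;

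(b) every learner using $m\le1/(52\lambda^2)$ bags has expected regret above $\lambda/100$ on one of them.

Set $\beta=\lambda/100$. Once $k$ exceeds a constant multiple of $\log(1/\beta)$, a realizable class of two functions requires $\Omega(k/\beta^2)$ examples in total. Thus the $k/\beta$ bound of Busa-Fekete et al. (2025) does not extend to log loss in general.

Our conversion calls the supervised learner $\exp(O(M\log(2k/\lambda)))$ times. Call a reduction *black-box* if it can only run that learner on datasets of size $M$ of its choice and read the resulting predictors.

**Theorem 6.2.** Let $k\ge72\log(200m)$, and let $\mathcal X$ be a sufficiently large finite set. Consider a black-box reduction that uses $m$ bags and at most $e^{M/512}/100$ calls. There are a distribution with $\frac14\le\eta\le\frac34$ and a supervised learner with expected square loss regret at most $e^{-M/72}$, for which the reduction has expected regret at least $1/32$. Regret is measured against the Bayes predictor.

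In particular, no procedure can turn the bags into an actual i.i.d. labeled sample, since one call would then suffice. The negative weights in (2) are essential.

## 7 Conclusions, Limitations, and Open Questions

On noisy distributions, $m$ bags of size $k$ have the predictive value of $\Theta(m)$ labeled examples together with $\Theta(mk)$ unpaired ones. The conversion from examples to bags covers log loss, multiple classes, and drift. Several limitations remain.

- The guarantees hold in expectation, and the converted learners are improper.
- For classification error we lose a factor $c$ in the excess over the Bayes classifier. We do not preserve agnostic classification regret.
- Our constant in Theorem 5.1 is exponential in a power of $1/\sigma$. We have not determined its true order.
- Theorem 6.2 leaves room for efficient conversions of specific learners.

## A Proofs for Section 3

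**Proof of Lemma 3.1.** In each row and each column of $(w_{ij})$, the off-diagonal weights sum to zero. Since $g-g^\circ$ is a function of $x$ plus a function of $y$,
$$\mu g=\frac1{2k}\sum_ig(z_i)+\sum_{i<j}w_{ij}\bigl(g^\circ(x_i,y_j)+g^\circ(x_j,y_i)\bigr).$$
Each term of the second sum is a degenerate function of $(z_i,z_j)$. These terms have mean zero, and are orthogonal to one another and to the first sum. Hence $\mathbb E[\mu g]=Pg$.

For $i\ne j$ we have $(x_i,y_j)\sim Q$, and
$$\sum_{i\ne j}w_{ij}^2=\frac{k-1}{2k}+\frac{(k-1)^2}{2k^2}\le1-\frac1k.$$
Therefore
$$\operatorname{Var}(\mu g)\le\frac{\operatorname{Var}_P(g)}{2k}+2\Bigl(1-\frac1k\Bigr)\|g^\circ\|_{L^2(Q)}^2.$$
Finally, $\|g^\circ\|^2_{L^2(Q)}\le\|g-Pg\|^2_{L^2(Q)}\le\operatorname{Var}_P(g)/\lambda$. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.2

Condition on the internal randomness of $A'$ and fix $x$. Let $q=A'(S')(x)$, viewed as a function of $S'$.

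**Square loss.** Predict the Euclidean projection of $(Tq_{y'})_{y'\in\mathcal Y}$ onto the simplex. Projection does not increase the loss. Since $T$ has mass one, applying (3) to each function $q_{y'}-\mathbf 1\{y'=y\}$ gives error $c\epsilon/2$. This suffices if $\epsilon\le1$. Otherwise the claim is trivial, because the loss is at most one.

**Classification.** Let $q_y$ be the indicator that $A'$ predicts $y$. Predict $y$ with probability proportional to $(Tq_y)^2$. Since $\sum_yTq_y=1$, the normalizing sum is at least $1/c$. So $y$ is predicted with probability at most $c\,\mathbb E(Tq_y)^2\le c\,\mathbb Eq_y$.

**Log loss.** For a measurable $\chi:(0,\infty)\to\mathbb R$, define
$$I(\chi)=\int_0^\infty\frac{(1-\chi(t))^2}{t(1+t)}\,dt,\qquad J(\chi)=\int_0^\infty\frac{\chi(t)^2}{(1+t)^2}\,dt.$$
For $p\in[0,1]$ let $\chi_p(t)=(1+t)p/(p+t)\in[0,1]$. Partial fractions give
$$I(\chi_p)=-\log p-1+p,\qquad J(\chi_p)=p.$$
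The function $\chi_p$ minimizes the integrand of $pI+(1-p)J$ at each $t$. With the convention $0\cdot\infty=0$, it follows that
$$pI(\chi)+(1-p)J(\chi)\ge-p\log p\qquad\text{for every }\chi.\tag{4}$$

Put $\widehat\chi_y(t)=T[\chi_{q_y}(t)]$ and
$$\ell_y=I(\widehat\chi_y)+\sum_{y'\ne y}J(\widehat\chi_{y'}).$$
Predict $\pi_y=e^{-\ell_y}/Z$, where $Z=\sum_ye^{-\ell_y}$. If $Z=0$, predict arbitrarily. When $Z>0$, (4) gives
$$-\sum_y\pi_y\log\pi_y-\log Z=\sum_y\pi_y\ell_y=\sum_y\bigl(\pi_yI(\widehat\chi_y)+(1-\pi_y)J(\widehat\chi_y)\bigr)\ge-\sum_y\pi_y\log\pi_y.$$
So $Z\le1$, and in all cases $-\log\pi_y\le\ell_y$.

If $\epsilon=0$, applying (3) under the integrals gives
$$\mathbb E\,\ell_y\le\mathbb E\Bigl[I(\chi_{q_y})+\sum_{y'\ne y}J(\chi_{q_{y'}})\Bigr]=\mathbb E[-\log q_y].$$

If $0<\epsilon\le1/c$, first replace each $q_y$ by $(q_y+\epsilon)/(1+c\epsilon)$. This increases the loss by at most $c\epsilon$ and ensures $q_y\ge\epsilon/2$. Since $\chi_p(t)$ increases with $p$, the error terms in (3) then add at most $\epsilon(\log(2/\epsilon)+c-1)$. The total is at most $4c\sqrt\epsilon$.

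If $\epsilon>1/c$, the uniform prediction has loss $\log c\le4c\sqrt\epsilon$. ∎

### B.2 Proof of Theorem 4.1

We begin with (c). For a bounded function $f(J,z_J)$, set
$$Tf=\mathbb E_J\bigl[\mu_Jf(J,\cdot)\bigr],\qquad\mu_J=\bigotimes_{j\in J}\mu_j.$$
Let $f(J,\cdot)=\sum_{I\subseteq J}f_{J,I}$ be the Hoeffding decomposition under $\bigotimes_{j\in J}P_j$, and let $\|\cdot\|$ be the corresponding $L^2$ norm. Each $\mu_j$ has mass one, so
$$Tf=\sum_IZ_I,\qquad Z_I=\mathbb E_J\bigl[\mathbf 1\{I\subseteq J\}\,\mu_If_{J,I}\bigr].$$
Since $\mathbb E\mu_j=P_j$, each $Z_I$ is a degenerate function of the pairs of bags indexed by $I$. The $Z_I$ are therefore orthogonal.

Applying Lemma 3.1 in one coordinate at a time gives $\mathbb E(\mu_If_{J,I})^2\le(2/\lambda)^{|I|}\|f_{J,I}\|^2$. We also have $\Pr(I\subseteq J)\le(M/N)^{|I|}\le(\lambda/2)^{|I|}$. By Cauchy–Schwarz in $J$,
$$\mathbb EZ_I^2\le\Pr(I\subseteq J)\,\mathbb E_J\bigl[\mathbf 1\{I\subseteq J\}\,\mathbb E(\mu_If_{J,I})^2\bigr]\le\mathbb E_J\bigl[\mathbf 1\{I\subseteq J\}\|f_{J,I}\|^2\bigr].$$
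Summing over $I$ yields $\mathbb E(Tf)^2\le\mathbb Ef^2$, and Lemma 4.2 proves (c).

The first claim in (a) is the case $P_j=P$. For the second, take the features of $M$ further bags and the labels of $M$ others, and pair them in random order. This gives $Mk$ independent draws from $Q$, on which we condition in the argument above.

For (b), flip each label in $12M$ bags independently with probability $1/4$. This requires only the counts. The result is a set of bags from a distribution $P'$ with $P'(y\mid x)\ge1/4$ and $P'_{\mathcal Y}(y)\le3/4$, so $P'$ has floor $1/3$. Apply the construction with $N=6M$, and obtain the unpaired sample from the remaining $2M$ bags. ∎

### B.3 Proof of Corollary 4.3

The progressive mixture rule has expected log loss regret at most $\log|\mathcal H|/(M+1)$ from $M\ge0$ examples, on every distribution (see Audibert, 2009). Apply Theorem 4.1(a) with $M=\lfloor\lambda\lfloor m/2\rfloor/2\rfloor$. Since $M+1\ge\lambda m/6$, this proves (a).

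For (b), emulate $M$ examples from $P'$ with $12M$ bags as above. The regression function of $P'$ is $\frac14+\frac\eta2$. The map $h\mapsto2h-\frac12$ therefore turns square loss regret on $P'$ into four times that regret on $P$, and clipping to $[0,1]$ can only help. For classification, Lemma 4.2 costs a factor $2$, and excess error on $P$ is twice that on $P'$. ∎

## C Proofs for Section 5

Fix $P$ in $\mathcal P_1(\sigma)$ or $\mathcal P_2(\sigma)$, and put $L=dP/dQ$ and $u=P-Q$. In $\mathcal P_2(\sigma)$ both labels have probability at least $\sigma$, so $L\le1/\sigma$ in both cases. Constants in this appendix depend only on $\sigma$.

A *polynomial* in two signed measures is a finite sum
$$G(v,w)=\sum_{r,a}\int\Gamma_{r,a}\,d(v^{\otimes r}\otimes w^{\otimes a}).$$
Its *kernels* $\Gamma_{r,a}$ are bounded, and symmetric in their first $r$ and in their last $a$ arguments. They are determined by $G$. Its *kernels at* $(v_0,w_0)$ are those of $(v,w)\mapsto G(v_0+v,w_0+w)$.

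To define the seminorm $\|\Gamma_{r,a}\|$, apply $g\mapsto g^\circ$ in each of the first $r$ arguments and $g\mapsto g-Qg$ in each of the last $a$. Then take the norm in $L^2(Q^{\otimes(r+a)})$. Equivalently,
$$\|\Gamma_{r,a}\|=\sup_g\Bigl|\int\Gamma_{r,a}\,g\,dQ^{\otimes(r+a)}\Bigr|,$$
where $g$ ranges over the bounded functions of $L^2$ norm at most one that are fixed by these projections. We call such $g$ *admissible*.

We regard a bounded function $f$ of $m$ bags as a function of the $mk$ underlying examples. Set $F(\nu)=\int f\,d\nu^{\otimes mk}$, and let $F_{r,a}$ be the kernels of $(v,w)\mapsto F(P+v+w)$. In particular, $F_{0,0}=\mathbb Ef$.

We use the following standard fact.

**Lemma C.1.** Let $f$ be a symmetric function of $n$ i.i.d. variables, and let $\psi$ be a degenerate function of $i$ of them. Then $(\mathbb Ef\psi)^2\le\mathbb Ef^2\,\mathbb E\psi^2/\binom ni$. If $f$ is separately symmetric in two independent i.i.d. groups of sizes $n,n'$, and $\psi$ involves $i$ and $j$ variables from them, the denominator is $\binom ni\binom{n'}j$.

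*Proof.* Copies of $\psi$ on different subsets are orthogonal and have the same inner product with $f$. Apply Bessel's inequality. ∎

### C.1 One bag

**Lemma C.2.** Let $m=1$, and let $B$ be the law of a bag. There are a constant $K\ge1$ and a measure $B'$ on bags, not depending on $f$, such that
$$\|F_{r,a}\|^2\le K^{r+a}\binom ka\int f^2\,d(B+B')\qquad\text{for all }(r,a)\ne(0,0).$$
The mass of $B'$ is at most $\delta$, where $\delta=0$ for $\mathcal P_1(\sigma)$ and $\delta=Ke^{-k/K}$ for $\mathcal P_2(\sigma)$.

For a general function of $k$ examples there would be a further factor $\binom kr$. Its absence is the point of the lemma.

*Proof.* Put $s=r+a$. We may assume $s\le k$. For admissible $g$,
$$\int F_{r,a}\,g\,dQ^{\otimes s}=\frac{k!}{r!\,a!\,(k-s)!}\,\Lambda,\qquad\Lambda=\int f\,g(z_1,\dots,z_s)\,d(Q^{\otimes s}\otimes P^{\otimes(k-s)}).$$
The multinomial coefficient is at most $\binom kr\binom ka$. With $b=\binom kr^2\binom ka$, it therefore suffices to prove
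$$b\Lambda^2\le K^s\int f^2\,d(B+B').\tag{5}$$
Vandermonde's identity gives
$$b\le\binom{3k}{s+r}\le\Bigl(\frac{3ek}{s+r}\Bigr)^{s+r}\le(3e)^{2s}\Bigl(\frac ks\Bigr)^{s+r}.\tag{6}$$

*Case 1: $s>k/2$.* Here $b\le8^k\le64^s$, and Cauchy–Schwarz gives $\Lambda^2\le\int f^2\,d(Q^{\otimes s}\otimes P^{\otimes(k-s)})$. For $\mathcal P_1(\sigma)$, this measure is at most $\sigma^{-s}P^{\otimes k}$. For $\mathcal P_2(\sigma)$, include in $B'$ the bag law it induces, with weight $e^{-k}$. This costs a factor $e^k\le e^{2s}$. In both cases (5) follows.

*Case 2: $s\le k/2$ and $P\in\mathcal P_1(\sigma)$.* Write $P=LQ$ in coordinates $s+1,\dots,s+r$, and swap $y_i$ with $y_{s+i}$ for each $i\le r$. Both $f$ and $Q^{\otimes(s+r)}$ are invariant under these swaps. Hence $\Lambda=\mathbb E[f\psi]$ under $P^{\otimes k}$, where
$$\psi=\frac{g\bigl((x_1,y_{s+1}),\dots,(x_r,y_{s+r}),z_{r+1},\dots,z_s\bigr)\prod_{i\le r}L(x_{s+i},y_i)}{\prod_{j\le s+r}L(z_j)}.$$

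This function is degenerate in all $s+r$ examples. Indeed, integrating $z_j$ against $P$ cancels $L(z_j)$ and leaves an integral against $Q$. For $j\le r$, the integral over $x_j$ vanishes. For $r<j\le s$, the integral over $z_j$ vanishes. For $j>s$, the integral over $y_j$ vanishes. In each case the variable appears only in $g$, which is admissible.

Since $L\ge\sigma$ and $\int L^2dQ\le1/\sigma$, we have $\mathbb E\psi^2\le\sigma^{-(s+r)}\sigma^{-r}\le\sigma^{-3s}$. Lemma C.1, (6), and $\binom k{s+r}\ge(k/(s+r))^{s+r}$ now give
$$b\Lambda^2\le(3e)^{2s}\sigma^{-3s}\,\mathbb Ef^2.$$

*Case 3: $s\le k/2$ and $P\in\mathcal P_2(\sigma)$.* Code the labels as $\pm1$. Then $f=f(x_1,\dots,x_k,\sum_iy_i)$ is symmetric in the features. Extend it to label sums outside $[-k,k]$ by clipping the sum.

For independent fair signs $\xi,\xi'$, fixed $y,y'\in\{\pm1\}$, and any function $\phi$,
$$\mathbb E\bigl[(1-y\xi)(1+y'\xi')\,\phi(y+\xi+\xi')\bigr]=\phi(y').$$
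We use this identity in each of the first $s$ coordinates. It replaces the independent label $y'$ by a true label $y$ and two new signs, and gives $\Lambda=\mathbb E[\widetilde f\psi]$. Here the examples have law $P^{\otimes k}$,
$$\widetilde f=f\Bigl(x_1,\dots,x_k,\ \sum_{i\le k}y_i+\sum_{i\le s}(\xi_i+\xi_i')\Bigr),$$
and $\psi=\mathcal J^{\otimes s}g$. The operator $\mathcal J$ acts on a function $\phi$ of one example by
$$(\mathcal J\phi)(z,\xi,\xi')=(1-y\xi)\bigl(\phi_0(x)+\phi_1(x)\xi'\bigr),$$
with $\phi_0(x)=\int\phi(x,y')\,dP_{\mathcal Y}(y')$ and $\phi_1(x)=\int y'\phi(x,y')\,dP_{\mathcal Y}(y')$.

This operator has three properties.

1. We have $\mathbb E(\mathcal J\phi)^2=2\,\mathbb E(\phi_0^2+\phi_1^2)\le4\|\phi\|^2_{L^2(Q)}$.
2. If $Q\phi=0$, then $\mathcal J\phi$ has mean zero.
3. If $\phi=\phi^\circ$, then $\phi_0=0$ and $\mathbb E\phi_1=0$. Every Hoeffding component of $\mathcal J\phi=\phi_1\xi'-y\phi_1\xi\xi'$ then involves at least two of the variables $z,\xi,\xi'$.

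Consequently $\psi$ is a sum of at most $8^s$ degenerate components, each with second moment at most $4^s$. Each component involves some $i\le s$ examples and $j\le2s$ signs, with $i+j\ge s+r$.

Generate each of the last $\lfloor k/2\rfloor$ labels as follows: with probability $2\min\{\eta(x),1-\eta(x)\}$ it is a fair sign, and otherwise it is the Bayes label. Condition on the features of these examples and on which of their labels are fair. Let $U$ be the number of fair ones.

Under this conditioning, $\widetilde f$ is symmetric in the first $\lceil k/2\rceil$ examples, and separately in all $U+2s$ fair signs. For each component $\psi'$, Lemma C.1 followed by Jensen's inequality gives
$$(\mathbb E\widetilde f\psi')^2\le4^s\,\mathbb E\left[\frac{\widetilde f^2}{\binom{\lceil k/2\rceil}i\binom{U+2s}j}\right].\tag{7}$$

Let $\Sigma$ be the sum of the $U$ fair labels, and $\Sigma'$ the sum of all $U+2s$ fair signs. Define
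$$\mathcal E=\{U\ge\sigma k/3,\ |\Sigma'|\le U/2\}.$$
The variable $U$ is binomial with mean at least $2\sigma\lfloor k/2\rfloor\ge2\sigma k/3$. The Chernoff and Hoeffding bounds give
$$\Pr(\mathcal E^c)\le e^{-\sigma k/12}+2e^{-\sigma^2k/108}\le3e^{-2\gamma k},\qquad\gamma=\sigma^2/216.$$

On $\mathcal E$, the denominator in (7) is at least $(\sigma k/(6s))^{i+j}\ge(\sigma/6)^{3s}(k/s)^{s+r}$.

Next, let $|t|\le U/2$ have the parity of $U$. The conditional probabilities of $\Sigma=t\pm2$ are at most three times that of $\Sigma=t$. By log-concavity, moving by $2l$ multiplies the probability by at most $3^{|l|}$. Since $|\Sigma'-\Sigma|\le2s$, we obtain $\Pr(\Sigma'=t\mid U)\le3^s\Pr(\Sigma=t\mid U)$. It follows that
$$\mathbb E[\widetilde f^2\mathbf 1_{\mathcal E}]\le3^s\,\mathbb Ef^2.$$

Off $\mathcal E$, we bound the denominator below by one, and use
$$b\le\binom{3k}{s+r}\le(3/\gamma)^{s+r}(1+\gamma/3)^{3k}\le(3/\gamma)^{2s}e^{\gamma k}.$$

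Summing over the components and using (6), we get
$$b\Lambda^2\le256^s\Bigl((3e)^{2s}(6/\sigma)^{3s}3^s\,\mathbb Ef^2+(3/\gamma)^{2s}e^{\gamma k}\,\mathbb E[\widetilde f^2\mathbf 1_{\mathcal E^c}]\Bigr).$$
Include in $B'$ the law of the modified bag at which $\widetilde f$ evaluates $f$, restricted to $\mathcal E^c$ and multiplied by $e^{\gamma k}$. Then (5) follows.

We have included one measure in $B'$ for each $s\le k$. Their total mass is at most $3ke^{-\gamma k}$, which is at most $Ke^{-k/K}$ for a large enough constant $K$. ∎

### C.2 Many bags

**Lemma C.3.** Suppose $\|f\|_\infty\le1$ and $m\delta\le1$. Then, for $(r,a)\ne(0,0)$,
$$\|F_{r,a}\|^2\le(6K)^{r+a}\binom{m+r-1}r\binom{mk}a\bigl(\operatorname{Var}f+7m\delta\bigr).$$

*Proof.* First let $m=1$, and put $\omega_{r,a}=(6K)^{-(r+a)}\binom ka^{-1}$ for $r+a\le k$. Subtracting a constant from $f$ does not change $\|F_{r,a}\|$ when $(r,a)\ne(0,0)$. Also,
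$$\sum_{(r,a)\ne(0,0)}6^{-(r+a)}=\frac{11}{25}<\frac12.\tag{8}$$
Lemma C.2 therefore gives, for every bounded $f$,
$$\sum_{r,a}\omega_{r,a}\|F_{r,a}\|^2\le(\mathbb Ef)^2+\frac12\int(f-\mathbb Ef)^2\,d(B+B')\le\int f^2\,dB^*,$$
where $B^*=(1+\delta)B+B'$. Thus the linear map from $f$ to its weighted, projected kernels is a contraction from $L^2(B^*)$ into a Hilbert space. Its $m$-th tensor power is also a contraction.

For general $m$, let $F_{\mathbf r,\mathbf a}$ be the kernel of the term with $r_j$ factors $v$ and $a_j$ factors $w$ in bag $j$. The measure $B^*$ dominates $B$ and has mass at most $1+2\delta$. Hence
$$\sum_{\mathbf r,\mathbf a}\Bigl(\prod_j\omega_{r_j,a_j}\Bigr)\|F_{\mathbf r,\mathbf a}\|^2\le\mathbb Ef^2+(1+2\delta)^m-1\le\mathbb Ef^2+7m\delta.$$
The term $\mathbf r=\mathbf a=0$ equals $(\mathbb Ef)^2$. The other terms therefore sum to at most $\operatorname{Var}f+7m\delta$.

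The kernel $F_{r,a}$ is the symmetrized sum of the $F_{\mathbf r,\mathbf a}$ with $\sum r_j=r$ and $\sum a_j=a$, and symmetrization does not increase the seminorm. There are at most $\binom{m+r-1}r$ choices of $\mathbf r$, and $\sum_{\mathbf a}\prod_j\binom k{a_j}=\binom{mk}a$. Cauchy–Schwarz completes the proof. ∎

### C.3 Reducing the degree

**Lemma C.4.** There is a constant $R>1$ with the following property. For each integer $D\ge0$ there is a polynomial $G(v,w)$ of degree at most $D$ in $v$ and $mk$ in $w$, which depends linearly on $f$ and does not depend on $P$. If $\|f\|_\infty\le1$ and $m\delta\le1$, its kernels $G_{r,a}$ at $(u,Q)$ satisfy, for all $r,a\ge0$,
$$\|G_{r,a}-F_{r,a}\|^2\le\rho\,(192K)^{r+a}\binom{mk}a,\qquad\rho=\frac{32\cdot2^mR^{-2D}}{(R-1)^2}.$$

*Proof.* For $t_0\in[0,1]$, the distribution $Q+t_0u$ has the same marginals as $P$ and lies in the same family. For $\mathcal P_2(\sigma)$ this follows from concavity of the Bayes error. Let $F^{t_0}_{j,a}$ be the kernels of $F(Q+t_0u+v+w)$. Lemma C.3 and $\binom{m+j-1}j\le2^{m+j}$ give
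$$\|F^{t_0}_{j,a}\|^2\le8\cdot2^m(12K)^{j+a}\binom{mk}a,\tag{9}$$
and this also holds for $j=a=0$.

For complex $t$, let $\Phi_{r,a}(t)$ be the kernels at $(u,Q)$ of $(v,w)\mapsto F(w+tv)$. They are polynomials in $t$, and $\Phi_{r,a}(1)=F_{r,a}$. Put $\theta=\frac14\sqrt{\sigma/(12K)}$, and let $t=t_0+\tau$ with $t_0\in[0,1]$ and $|\tau|\le\theta$. Expanding around $Q+t_0u$,
$$\Phi_{r,a}(t)=t^r\sum_{j\ge r}\binom jr\tau^{j-r}\int F^{t_0}_{j,a}\,du^{\otimes(j-r)},$$
where the integral is over the first $j-r$ arguments.

The density $L-1$ of $u$ satisfies $(L-1)^\circ=L-1$ and has norm at most $\sigma^{-1/2}$ in $L^2(Q)$. So each integration multiplies the seminorm by at most $\sigma^{-1/2}$. Using (9), $|t|\le2$ and $\binom jr\le2^j$, we obtain a geometric series of ratio $1/2$. Therefore
$$\|\Phi_{r,a}(t)\|^2\le32\cdot2^m(192K)^{r+a}\binom{mk}a\tag{10}$$
for every $t$ within distance $\theta$ of $[0,1]$.

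Now define
$$\varphi(\zeta)=-\frac\theta2\log\bigl(1-(1-e^{-2/\theta})\zeta\bigr),\qquad R=\frac{1-e^{-1-2/\theta}}{1-e^{-2/\theta}}.$$
Then $\varphi(0)=0$ and $\varphi(1)=1$. For $|\zeta|\le R$, the argument of the logarithm has positive real part and modulus in $[e^{-1-2/\theta},2]$. Hence $\operatorname{Re}\varphi\in[-\theta/2,1+\theta/2]$ and $|\operatorname{Im}\varphi|\le\pi\theta/4$. So $\varphi$ is holomorphic on a neighborhood of this disc, and maps the disc to within distance $\theta$ of $[0,1]$.

Let $G(v,w)$ be the sum of the Taylor coefficients of orders $0,\dots,D$ of $\zeta\mapsto F(w+\varphi(\zeta)v)$ at $\zeta=0$. Since $\varphi(0)=0$, it has degree at most $D$ in $v$. The kernel $G_{r,a}$ is the corresponding sum for $\Phi_{r,a}(\varphi(\zeta))$, whose full series at $\zeta=1$ equals $F_{r,a}$. Cauchy's estimates on $|\zeta|=R$, together with (10) and $\sum_{l>D}R^{-l}=R^{-D}/(R-1)$, give the claim. ∎

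### C.4 Proof of Theorem 5.1

If $m\delta>1$, we are in case (b) and the claimed error exceeds one for $C\ge K$. The uniform prediction then suffices. So assume $m\delta\le1$. By Lemma 4.2 it is enough to construct a transfer, and by scaling we may take $\|f\|_\infty\le1$.

**The estimator.** Arrange the labeled examples in $N=\lfloor M/2\rfloor$ pairs. From the $i$-th pair $(x,y),(x',y')$, form
$$v_i=\tfrac12(\delta_x-\delta_{x'})\otimes(\delta_y-\delta_{y'})$$
in case (a), and twice this measure in case (b). Flipping labels with probability $1/4$ halves $P-Q$, so $\mathbb Ev_i=u$ in both cases. Let $w_1,\dots,w_{Mk}$ be the point masses at the unpaired sample, so that $\mathbb Ew_j=Q$.

Both marginals of $v_i$ vanish, so $v_ig=v_ig^\circ$. Each of its four atoms has a law whose density with respect to $Q$ is at most $1/\sigma$. Hence
$$\operatorname{Var}(v_ig)\le\frac{16}\sigma\|g^\circ\|_{L^2(Q)}^2,\qquad\operatorname{Var}(w_jg)=\|g-Qg\|_{L^2(Q)}^2.\tag{11}$$

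Put $\kappa=\sigma/(6\cdot16\cdot192K)$ and $D=\lfloor\kappa N/2\rfloor$. For $C$ large enough, $M\ge Cm$ implies $m\le\kappa N/2$. Take $G$ from Lemma C.4, with kernels $\Gamma_{r,a}$ at the origin, and define
$$Tf=\sum_{r,a}\ \operatorname*{avg}_{|I|=r,\ |J|=a}\ \int\Gamma_{r,a}\,d\Bigl(\bigotimes_{i\in I}v_i\otimes\bigotimes_{j\in J}w_j\Bigr).$$
This is a finite linear combination of values of $f$, with coefficients computed from the data. For $f=1$, every term containing a $v_i$ vanishes and the remaining term equals one. So $T$ has mass one.

**Its second moment.** The expression $Tf$ is affine in each $v_i$ and $w_j$, symmetric within each group, and equal to $G(v,w)$ when all $v_i=v$ and all $w_j=w$. By polarization these properties determine it. Therefore
$$Tf=\sum_{r,a}\ \operatorname*{avg}_{|I|=r,\ |J|=a}\ \int G_{r,a}\,d\Bigl(\bigotimes_{i\in I}(v_i-u)\otimes\bigotimes_{j\in J}(w_j-Q)\Bigr).$$
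The terms with distinct $(I,J)$ are orthogonal. Hence $\mathbb E\,Tf=G_{0,0}$, which is within $\sqrt\rho$ of $\mathbb Ef$. Applying (11) in each coordinate,
$$\operatorname{Var}(Tf)\le\sum_{\substack{(r,a)\ne(0,0)\\r\le D,\ a\le mk}}\frac{(16/\sigma)^r\,\|G_{r,a}\|^2}{\binom Nr\binom{Mk}a}.$$

Since $m+D\le\kappa N$, in this range we have
$$1\le\binom{m+r-1}r\le\kappa^r\binom Nr,\qquad\binom{mk}a\le\kappa^a\binom{Mk}a.$$
Combine these with $\|G_{r,a}\|^2\le2\|F_{r,a}\|^2+2\|G_{r,a}-F_{r,a}\|^2$, Lemmas C.3 and C.4, and (8). We obtain
$$\operatorname{Var}(Tf)\le2\sum_{(r,a)\ne(0,0)}6^{-(r+a)}\bigl(\operatorname{Var}f+7m\delta+\rho\bigr)\le\operatorname{Var}f+7m\delta+\rho.$$

Thus $T$ is a transfer with error $7m\delta+2\rho+2\sqrt\rho$. The degree $D$ grows linearly with $M$, so $\rho\le Ce^{-M/C}$ whenever $M\ge Cm$ and $C$ is large enough. Lemma 4.2 gives both parts of the theorem, after enlarging $C$. ∎

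## D Proofs for Section 6

### D.1 Proof of Theorem 6.1

Let $\mathcal X=\{0,1,2\}$, with masses $(\frac12,\frac14,\frac14)$. The two regression functions take the values $(\frac12,\lambda,2\lambda)$ and $(\frac12,2\lambda,\lambda)$. Both distributions have floor $\lambda$. Part (a) follows from the progressive mixture bound $\log2/(M+1)$.

For (b), write $H^2(p,q)=\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$. Condition on the features of a bag. Let $n$ be the number of points equal to $0$, and let $\Delta$ be the absolute difference between the numbers equal to $1$ and to $2$. Up to a common independent summand, the two label counts have the laws $\pi_\lambda$ and $\pi_{2\lambda}$, where
$$\pi_t=\mathrm{Bin}(n,\tfrac12)*\mathrm{Bin}(\Delta,t).$$
Removing the common summand can only increase $H^2$.

Let $p$ be the law $\mathrm{Bin}(n,\frac12)$. For $\Delta\ge1$,
$$\partial_t\pi_t=\Delta\cdot p*(\delta_1-\delta_0)*\mathrm{Bin}(\Delta-1,t).$$
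By joint convexity of $(a,b)\mapsto a^2/b$, the Fisher information at $t\in[\lambda,2\lambda]$ is at most
$$\Delta^2\sum_{j=0}^{n+1}\frac{(p_{j-1}-p_j)^2}{(1-t)p_j+tp_{j-1}}\le\Delta^2\Bigl(2\sum_{j=0}^n\frac{(p_{j-1}-p_j)^2}{p_j}+\frac{2^{-n}}\lambda\Bigr).$$
Let $X\sim\mathrm{Bin}(n+2,\frac12)$. Since $2(n+1-j)\ge n+2-j$ for $j\le n$,
$$\sum_{j=0}^n\frac{(p_{j-1}-p_j)^2}{p_j}=\sum_{j=0}^np_j\frac{(n+1-2j)^2}{(n+1-j)^2}\le\frac{8\,\mathbb E(n+1-2X)^2}{(n+1)(n+2)}=\frac{8(n+3)}{(n+1)(n+2)}\le\frac{12}{n+1}.$$
The squared norm of $\partial_t\sqrt{\pi_t}$ is a quarter of the Fisher information. Integrating over $t$ gives
$$H^2(\pi_\lambda,\pi_{2\lambda})\le\frac{\lambda^2\Delta^2}4\Bigl(\frac{24}{n+1}+\frac{2^{-n}}\lambda\Bigr).$$

We have $\mathbb E[\Delta^2\mid n]\le k$, $\mathbb E\frac1{n+1}\le\frac2{k+1}$, and $\mathbb E2^{-n}=(3/4)^k$. So the two bag laws satisfy
$$H^2\le12\lambda^2+\tfrac14\lambda k(3/4)^k\le13\lambda^2.$$
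For $m\le1/(52\lambda^2)$ bags, the total variation distance is therefore at most $\sqrt{13m\lambda^2}\le1/2$.

Relative entropy dominates $H^2$. At each of the points $1$ and $2$, the two excess log losses of a prediction $q$ thus sum to at least
$$(\sqrt\lambda-\sqrt q)^2+(\sqrt{2\lambda}-\sqrt q)^2\ge(\sqrt2-1)^2\lambda/2.$$
The two regrets of any predictor sum to at least $(\sqrt2-1)^2\lambda/4$. By the total variation bound, one of the two expected regrets is at least $(\sqrt2-1)^2\lambda/16>\lambda/100$. ∎

### D.2 Proof of Theorem 6.2

Let $P_{\mathcal X}$ be uniform. Draw $h:\mathcal X\to\{0,1\}$ uniformly at random, and set $\eta=\frac14+\frac h2$. The supervised learner $A_h$ returns $\eta$ if its input has $M$ distinct points and at least $2M/3$ of their labels agree with $h$. Otherwise it returns the constant $\frac12$. By Hoeffding's inequality, its expected regret is at most $(e^{-M/72}+M^2/|\mathcal X|)/16\le e^{-M/72}$.

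Consider a *dummy run* of the reduction, in which every call is answered by $\frac12$. Outside the observed features, $h$ is independent of the output of this run. For large $\mathcal X$, that output has expected regret at least $0.99/16$.

With probability at least $0.98$, the $mk$ observed features are distinct and all label proportions are within $1/12$ of $1/2$. This uses $2me^{-k/72}\le0.01$. Condition on such bags and on the randomness of the reduction, so that the calls of the dummy run are fixed. Within each bag, the labels are a uniformly random arrangement of the count, and $h$ is obtained from them by independent flips of probability $1/4$. Elsewhere, $h$ is uniform.

For a fixed call with $M$ distinct points, the expected number of agreements with $h$ is at most $13M/24$. Reveal these points one at a time, exposing the value of $h$ and the hidden label, if there is one. Each step changes the conditional expectation of the number of agreements by at most $2$: at most one for the point itself, and at most one in total for the rest of its bag. By Azuma's inequality, the number of agreements reaches $2M/3$ with probability at most $e^{-M/512}$.

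A union bound over the calls shows that the real and dummy runs coincide with probability at least $0.97$. Regret lies in $[0,1]$, so the real run has expected regret at least $0.99/16-0.03>1/32$ on average over $h$. Some $h$ attains this bound. ∎
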